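# Minimal Steering for Gradient-Based STL Obstacle Avoidance by Unicycle-Type Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many steering degrees of freedom a drift-free unicycle-type system in $\mathbb R^d$, $d\ge3$, needs in order to avoid a ball forever under bounded noise. Thrust must vanish outside a band around the obstacle, and the inputs must stay bounded as the band shrinks. Controllers may be time-varying and have arbitrary memory, but must respond continuously to the noise. With $k$ thrust inputs, $2\le k<d$, the minimum is $d-k+1$. If the thrust matrix has constant rank $k<d$, the lower bound is $d-k$, attained exactly in the dimensions of the Hopf fibrations. With $k<d$ linearly independent thrusters the lower bound is $d-1$, attained exactly when $k$ is at most the Radon–Hurwitz number of $d$. In three dimensions, one thruster needs two steering degrees of freedom, whereas two independent thrusters need three. Below these bounds the inputs must grow at least like the inverse square root of the band width, and an example attains this rate.

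## I. INTRODUCTION

Gradient-based controllers enforce signal temporal logic (STL) tasks by keeping a robustness measure above a prescribed curve [1], [2]. In the framework of Varnai and Dimarogonas [1], thrust is applied only in a band above that curve, which leaves the system free for other tasks and for exploration. The method needs the coefficient $v$ of the thrust in the derivative of the robustness to be nonzero. For unicycle-type systems, [1] secures this by an *augmented task*, in which the steering input keeps $v$ away from zero. The ability of the steering to do so is an assumption there, verified for the planar unicycle.

This raises the question of how much steering a vehicle must have for any such scheme to exist. If thrust spans $k$ of the $d$ directions, a dimension count suggests $d-k$ degrees of freedom. We show that this count is rarely correct.

Topological obstructions to feedback go back to Brockett [3]. Those for safety [4], [5] concern static feedback on sets of nonzero Euler characteristic, and they do not detect the effect studied here (see Section V-B). Closer to our argument is Gottlieb's proof that every revolute pointing mechanism has singularities, which uses the infinite homology of a loop space [6]. Baker and Wampler [7] excluded locally cyclic tracking algorithms for these mechanisms; see also the survey [8]. Those results concern exact pointing with a torus of joint angles. We allow any steering manifold, several thrusters and arbitrary controller memory, and the thrust need only avoid being tangent to the obstacle. We combine Gottlieb's idea with Schwarz's cup-product argument [9].

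The contributions concern avoidance of a ball over an unbounded horizon in dimension $d\ge3$. First, we prove that a continuous controller with bounded inputs and a thin enough thrust band must keep $v\neq0$ just outside the band, so some form of augmentation is unavoidable. Second, we derive from this a topological test on the vehicle. Third, we use the test to bound the steering dimension for three classes of vehicles, and we characterize when the basic bound for each class is attained. To our knowledge, these questions have not been considered before.

Section II describes the system and the tools. Section III gives a sufficient and a necessary condition for bounded inputs, and Section IV derives the steering requirements. Section V treats several obstacles and a case study, and Section VI concludes.

## II. PRELIMINARIES

### A. System description

Let $d\ge3$ and $m=d-1$. Consider

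$$\dot x=g(q)u_1+w,\qquad \dot q=u_2, \tag{1}$$

with position $x\in\mathbb R^d$, steering state $q\in Q$, thrust $u_1\in\mathbb R^\ell$ and steering rate $u_2\in T_qQ$. This is the unicycle-type class of [1] without drift, with directly actuated steering on a general manifold. We call $(Q,g)$ a *vehicle*.

**Assumption 1 (General assumptions).**

1. $Q$ is a connected Riemannian manifold without boundary, of dimension $s$.
2. $g:Q\to\mathbb R^{d\times\ell}$ is smooth. In the operator norm it is bounded by $M$ and is $L$-Lipschitz.
3. The noise is any piecewise continuous signal with $\|w\|\le W$, where $W>0$.

The task is $G\psi$ ("always $\psi$") with robustness $\rho(x)=\|x\|-r$, $r>0$. It asks that $\rho(x(t))\ge0$ for all $t\ge0$. With $p=x/\|x\|\in S^m$, we have

$$\dot\rho=v^{\mathsf T}u_1+p^{\mathsf T}w,\qquad v=v(p,q):=g(q)^{\mathsf T}p .$$

**Definition 1 (Controller).** A *controller* consists of an initial state and a causal rule that assigns to each noise signal a pair of inputs and a solution of (1) on $[0,\infty)$. It is *continuous* if, for every $T$, the solution on $[0,T]$ depends continuously, in the uniform topology, on $w\in L^1[0,T]$. It is *$\epsilon$-safe* if $\rho(x(0))>\epsilon$ and, for every noise,

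- $u_1(t)=0$ whenever $\rho(x(t))>\epsilon$;
- $\rho(x(t))\ge0$ for all $t$.

The first condition is the uncontrolled region of [1], with specification curves $\gamma=0$ and $\varGamma=\epsilon$. By Grönwall's inequality, every locally Lipschitz feedback with global solutions is continuous, including time-varying and dynamic ones. Switching controllers are not covered.

**Definition 2 (Tight vehicle).** Let $U^*(\epsilon)$ be the infimum of all $U$ for which some continuous $\epsilon$-safe controller satisfies $\|u_1\|,\|u_2\|\le U$ for every noise. The vehicle is *tight* if $U^*(\epsilon)$ stays bounded as $\epsilon\to0$.

### B. Topological tools

We write $\Omega X$ for the based loop space of $X$, and $\mathrm{St}_k$ for the manifold of orthonormal $k$-frames in $\mathbb R^d$. If $d$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon–Hurwitz number is $\mathrm{RH}(d)=8a+2^b$. Besides standard algebraic topology, we use the following results.

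**Lemma 1 ([10, Prop. 3.22, Thm. 4J.1]).** For odd $m\ge3$, $H^*(\Omega S^m;\mathbb Z)$ is the divided power algebra on a class $z$ of degree $m-1$. For even $m\ge 2$, it is the tensor product of an exterior algebra on a class of degree $m-1$ and the divided power algebra on a class $z$ of degree $2m-2$.

Hence over every field there are arbitrarily long nonzero products of positive-degree classes. In characteristic zero, take the powers of $z$. In characteristic $c>0$, multiply the divided powers of orders $1,c,\dots,c^j$.

**Lemma 2 ([11, Ch. 1]).** A connected $N$-manifold is covered by $N+1$ open sets, each contractible within the manifold.

**Lemma 3 (Adams [12]).** The maximal number of pointwise independent vector fields on $S^{d-1}$ is $\mathrm{RH}(d)-1$.

**Lemma 4 (Adams [13]; [10, Cor. 4L.10]).** Suppose a finite complex has integral cohomology ring $\mathbb Z[\tau]/(\tau^{j+1})$ with $j\ge2$. Then $\deg\tau\in\{2,4,8\}$. If $j\ge3$, then $\deg\tau\in\{2,4\}$.

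## III. CONDITIONS FOR BOUNDED INPUTS

### A. A sufficient condition

We first restate the construction of [1] with a general augmented robustness measure.

**Definition 3 (Augmented measure).** A smooth function $h:S^m\times Q\to\mathbb R$ is an *augmented measure* if $E=\{h\ge0\}$ is compact and nonempty, $v\ne0$ on $E$, and $\nabla_qh\neq0$ on $\{h=0\}$.

**Theorem 1.** A vehicle with an augmented measure is tight, and static feedback suffices.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set

$$u_1=2W\chi(\rho/\epsilon)\frac{v}{\|v\|^2},\qquad u_2=\lambda\nabla_qh(p,q).$$

Let $v_{\min}=\min_E\|v\|>0$. On $\mathcal D=\{\rho\ge0,\ h\ge0\}$ we have $\|u_1\|\le2W/v_{\min}$ and $\|\dot p\|\le(2M/v_{\min}+1)W/r$. Where $\rho=0$, we have $\dot\rho\ge W$. Where $h=0$,

$$\dot h\ge\lambda\|\nabla_qh\|^2-\|\nabla_ph\|\,\|\dot p\|.$$

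By compactness, this is positive for some $\lambda$ independent of $\epsilon$. Thus $\mathcal D$ is invariant, solutions in it are global, and both inputs are bounded independently of $\epsilon$. Any initial state in $\mathcal D$ with $\rho>\epsilon$ gives an $\epsilon$-safe controller. ∎

**Corollary 1.** A vehicle is tight in either of the following cases.

1. There is a smooth map $\pi:S^m\to Q$ with $v(p,\pi(p))\ne0$ for all $p$.
2. For some $1\le k<d$, either $Q=\mathrm{St}_k$ and $g(q)=q$, or $Q$ is the Grassmannian of $k$-planes and $g(q)$ is the orthogonal projector onto $q$.

*Proof.* In case 1, embed $Q$ properly in a Euclidean space and take $h=\delta^2-\|q-\pi(p)\|^2$ with $\delta$ small.

In case 2, take $h=\|v\|^2-\frac12$. Where $h=0$, the vector $p$ makes an angle $\pi/4$ with the range of $g(q)$. Rotating $q$ towards $p$ increases $h$ at a nonzero rate. ∎

### B. A necessary condition

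For an input bound $U$, put

$$C(U)=LU^2+(MU+W)^2/r .$$

**Lemma 5.** Suppose an $\epsilon$-safe controller has inputs bounded by $U$, and $4\epsilon C(U)<W^2$. Then $v\neq0$ whenever $\rho=2\epsilon$.

*Proof.* Suppose that, for some noise, $x(t_0)=(r+2\epsilon)p$ and $g(q(t_0))^{\mathsf T}p=0$. Continue the noise after $t_0$ by the constant $-Wp$. By causality, the past is unchanged.

Let $y=x(t_0+\tau)-x(t_0)$. Since $\|g(q(t_0+\tau))^{\mathsf T}p\|\le LU\tau$, we get

$$p^{\mathsf T}y\le-W\tau+\tfrac12LU^2\tau^2,\qquad\|y\|\le(MU+W)\tau .$$

Moreover, $\|x(t_0)+y\|\le\|x(t_0)\|+p^{\mathsf T}y+\|y\|^2/(2r)$. Therefore

$$\rho(x(t_0+\tau))\le2\epsilon-W\tau+\tfrac12C(U)\tau^2 .$$

The right side is negative at $\tau=W/C(U)$, which contradicts safety. ∎

The noise can drag the vehicle along any loop around the obstacle, and by Lemma 5 the steering must follow. To express the consequence, define the *thrust space* and the *thrust map* by

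$$Y=\{(q,u)\in Q\times S^{\ell-1}:g(q)u\ne0\},\qquad\mu(q,u)=\frac{g(q)u}{\|g(q)u\|}\in S^m .$$

**Definition 4 (Loop-essential map).** Let $X$ be a connected manifold and $f:X\to S^m$ a continuous map. For a field $\mathbb F$, let $\mathcal K(f)$ be the kernel of

$$(\Omega f)^*:H^*(\Omega S^m;\mathbb F)\to H^*(\Omega X;\mathbb F).$$

We call $f$ *loop-essential* if the ideal $\mathcal K(f)$ is nilpotent for every field.

We will use three properties.

- **(P1)** The condition is unchanged by a homotopy of $f$. It is also unchanged by passing to the universal cover $\tilde X$, because every component of $\Omega X$ is a translate of $\Omega\tilde X$.
- **(P2)** If $f\circ f'$ is loop-essential, so is $f$, because $\mathcal K(f)\subset\mathcal K(f\circ f')$.
- **(P3)** If $f$ is loop-essential, then over every field $(\Omega f)_*$ is nonzero on homology in some positive degree. Over $\mathbb Q$, we have $(\Omega f)^*z\ne0$. Both follow from Lemma 1.

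**Theorem 2.** Suppose $\mu$ is not loop-essential on any component of $Y$. Then every continuous $\epsilon$-safe controller with inputs bounded by $U$ satisfies

$$LU^2+\frac{(MU+W)^2}{r}\ge\frac{W^2}{4\epsilon}. \tag{2}$$

In particular, $\liminf_{\epsilon\to0}\sqrt\epsilon\,U^*(\epsilon)>0$, and the vehicle is not tight.

*Proof.* Assume (2) fails. We find a component on which $\mu$ is loop-essential.

*Step 1: lifting loops.* As long as $x(0)+\int_0^t w$ stays in the open set $\{\rho>\epsilon\}$, the thrust vanishes and $x(t)$ equals this expression. Let the noise first carry $x$ radially to a point $(r+2\epsilon)p_0$.

Let $A$ be a finite connected complex, and let $\beta:A\to\Omega S^m$ be a continuous family of loops $\beta_a$ based at $p_0$. After a homotopy, the loops are broken geodesics over one fine subdivision of $[0,1]$. Their velocities are then uniformly bounded and depend continuously on $a$ in $L^1$. If the loops are traversed slowly enough, admissible noises move $x$ along $(r+2\epsilon)\beta_a$.

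Rescale time back to $[0,1]$. Continuity of the controller gives a continuous steering response $q_a(t)$, and Lemma 5 gives $v_a(t):=g(q_a(t))^{\mathsf T}\beta_a(t)\ne0$. Put

$$\eta_a(t)=\bigl(q_a(t),\,v_a(t)/\|v_a(t)\|\bigr).$$

Since $\beta_a^{\mathsf T}g(q_a)v_a=\|v_a\|^2$, we have $\eta_a(t)\in Y$ and

$$\beta_a(t)^{\mathsf T}\mu(\eta_a(t))>0 . \tag{3}$$

By causality, all these paths start at one point $\eta_0$, which does not depend on $A$ or $\beta$. Let $Y_0$ be the component of $\eta_0$, and let $N=\dim Y_0$.

*Step 2: closing the lifts.* Let $H$ be the open hemisphere centred at $p_0$. Choose a map $c:S^m\to S^m$ that collapses $H$ to $p_0$ and is homotopic to the identity relative to $p_0$. Put $\mu'=c\circ\mu$.

By (3), geodesic interpolation deforms $\mu\circ\eta_a$ into $\beta_a$ while keeping the endpoints in $H$. Hence $a\mapsto\mu'\circ\eta_a$ is a family of loops homotopic to $\beta$.

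The endpoints $\eta_a(1)$ lie in one component $Y_1$ of the open set $Y_0\cap\mu^{-1}(H)$. Cover $Y_1$ by sets $O_0,\dots,O_N$ as in Lemma 2, and let $A_i=\{a:\eta_a(1)\in O_i\}$. For $a\in A_i$, follow $\eta_a$, then the contraction of $O_i$ within $Y_1$, and then a fixed path back to $\eta_0$. This defines a continuous map $\Lambda_i:A_i\to\Omega Y_0$.

The map $\mu'$ sends the second piece to a constant loop. It sends the third piece to a fixed loop, which is contractible because $m\ge2$. Thus

$$\Omega\mu'\circ\Lambda_i\simeq\beta|_{A_i}. \tag{4}$$

*Step 3: products.* Let $\alpha_0,\dots,\alpha_N\in\mathcal K(\mu'|_{Y_0})$. By (4), $\beta^*\alpha_i$ vanishes on $A_i$, so it comes from $H^*(A,A_i)$. The product $\beta^*(\alpha_0\cdots\alpha_N)$ therefore comes from $H^*(A,\bigcup_iA_i)=0$.

Every homology class of $\Omega S^m$ is carried by such a family $\beta$. As the coefficients form a field, $\alpha_0\cdots\alpha_N=0$. So $\mu'$ is loop-essential on $Y_0$, and by (P1) so is $\mu$. ∎

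*Remark 1.* The dimension $N$ belongs to the vehicle, which is why controller memory does not help. The steering equation enters the proof only through the bound $\|\dot q\|\le U$.

## IV. MINIMAL STEERING

The following vehicle is controllable and meets the dimension count, yet fails the test.

*Example 1 (Unicycle with an elevator).* Let $d=3$, $q=\theta\in S^1$ and $g=[\,n(\theta)\ \ e_3\,]$, where $n(\theta)=(\cos\theta,\sin\theta,0)^{\mathsf T}$. Every direction of motion is available for some $\theta$. However, $Y$ is a torus, whose universal cover is contractible. By (P1), (P3) and Theorem 2, the vehicle is not tight.

**Problem 1.** For $1\le k<d$, find the least $s=\dim Q$ of a tight vehicle in each of the following classes:

- $s_{\rm inp}(d,k)$: there are $k$ thrust inputs, and the rank of $g$ is unrestricted;
- $s_{\rm rk}(d,k)$: $g$ has constant rank $k$, and the number of inputs is unrestricted;
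- $s_{\rm ind}(d,k)$: there are $k$ inputs, and the columns of $g$ are independent everywhere.

All three numbers are finite by Corollary 1.

### A. The domain of a loop-essential map

**Lemma 6.** Let $X$ be a connected manifold without boundary and $f:X\to S^m$ loop-essential. Then $\dim X\ge m$. If $\dim X=m$, then $X$ is closed and $f$ is a homotopy equivalence.

*Proof.* Assume $\dim X\le m$, and first let $X$ be simply connected. Fix a field $\mathbb F$. The Serre spectral sequence of the path fibration, relative to the fibre over the base point, is

$$E^2_{a,b}=\tilde H_a(X)\otimes H_b(\Omega X)\ \Longrightarrow\ H_{a+b}(PX,\Omega X)=\tilde H_{a+b-1}(\Omega X).$$

The columns $a>m$ vanish, so no differential enters the column $a=m$. This gives an edge map

$$D_X:\tilde H_{m+b-1}(\Omega X)\to H_m(X)\otimes H_b(\Omega X).$$

For the sphere, $D_{S^m}$ is an isomorphism, since only one column is nonzero. By naturality,

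$$D_{S^m}\circ(\Omega f)_*=\bigl(f_*\otimes(\Omega f)_*\bigr)\circ D_X . \tag{5}$$

By (P3), there is a least $i>0$ such that $(\Omega f)_*\ne0$ in degree $i$. By Lemma 1, $i\ge m-1$. Equation (5) shows that $(\Omega f)_*$ is also nonzero in degree $b=i-m+1<i$, so $b=0$. Hence some class $\zeta\in H_m(X;\mathbb F)$ in the image of $D_X$ has $f_*\zeta\neq0$. It follows that $X$ is closed of dimension $m$, and that $\deg f\ne0$ in $\mathbb F$.

For $b=0$, the map $D_X$ is the homology suspension, which factors through $H_m(\Sigma\Omega X)$. Products of positive-degree cohomology classes vanish on a suspension, so they vanish on $\zeta$. But $\zeta$ is a nonzero multiple of the fundamental class. Poincaré duality then forces $H^j(X;\mathbb F)=0$ for $0<j<m$.

This holds for every field. So $X$ is an integral homology sphere and $\deg f=\pm1$. By Whitehead's theorem, $f$ is a homotopy equivalence.

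For general $X$, apply this to $\tilde X$ using (P1). The isomorphism $H_m(\tilde X;\mathbb Z)\to H_m(S^m;\mathbb Z)$ factors through $H_m(X;\mathbb Z)$. Thus $X$ is orientable and the covering has one sheet. ∎

**Lemma 7.** Let $d$ be odd. If a loop-essential map $f:X\to S^m$ is the first column of a map $X\to\mathrm{St}_2$, then $\dim X\ge2d-3$.

*Proof.* By (P1), assume that $X$ is simply connected. Then $f$ factors through the universal cover $Z$ of $\mathrm{St}_2$.

The space $Z$ has the rational cohomology of $S^{2d-3}$. For $d=3$ it is $S^3$. For $d\ge5$ it is the unit tangent bundle of an even-dimensional sphere, and the Gysin sequence applies with Euler number $2$.

By the Serre spectral sequence, $H^{2d-4}(\Omega Z;\mathbb Q)$ is spanned by the cohomology suspension of a generator $\omega\in H^{2d-3}(Z;\mathbb Q)$. If $\dim X<2d-3$, then $\omega$ pulls back to zero on $X$, so its suspension pulls back to zero on $\Omega X$. Since $\deg z=2m-2=2d-4$, we get $(\Omega f)^*z=0$. This contradicts (P3). ∎

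### B. Steering requirements

We can now prove the main result.

**Theorem 3.** Let $d\ge3$ and $1\le k<d$.

**(a)** $s_{\rm inp}(d,1)=d-1$, and $s_{\rm inp}(d,k)=d-k+1$ for $k\ge2$.

**(b)** $s_{\rm rk}(d,k)\ge d-k$. Equality holds if and only if $k=1$, or $k\in\{2,4\}$ and $k$ divides $d$, or $(d,k)=(16,8)$. Moreover, $s_{\rm rk}(d,d-1)=d-1$, and $s_{\rm rk}(d,2)=2d-4$ for odd $d$.

**(c)** $s_{\rm ind}(d,k)\ge d-1$. Equality holds if and only if $k\le\mathrm{RH}(d)$. For odd $d$ and $k\ge2$, we have $s_{\rm ind}(d,k)\ge2d-3$, with equality for $k=2$.

Every vehicle whose steering dimension is excluded by these statements obeys (2). Every stated minimum is attained with static feedback.

*Proof.* For the lower bounds we assume only that $\mu$ is loop-essential on some component $Y_0$ of $Y$. By Theorem 2, this covers both tightness and the claim about (2).

**(a)** The set $Y_0$ is open in $Q\times S^{k-1}$, so Lemma 6 gives $s+k-1\ge m$. Suppose equality holds and $k\ge2$. Then $Y_0$ is compact, so it is all of the connected manifold $Q\times S^{k-1}$. This product is not a homotopy $m$-sphere, because $0<k-1<m$. Hence $s\ge d-k+1$ for $k\ge2$.

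For $k=1$, take $Q=S^m$, $g(q)=q$ and $\pi(p)=p$ in Corollary 1. For $k\ge2$, write $p=(p',p'')\in\mathbb R^{d-k+1}\times\mathbb R^{k-1}$. Let $Q$ be the open ball of radius $2$ in $\mathbb R^{d-k+1}$, and set

$$g(q)=\begin{bmatrix}q&0\\0&I_{k-1}\end{bmatrix},\qquad\pi(p)=p'.$$

Then $v(p,\pi(p))=(\|p'\|^2,p'')\ne0$, so the vehicle is tight.

**(b)** The ranges of $g$ form a rank $k$ vector bundle $V$ over $Q$. Its unit sphere bundle $S(V)$ has dimension $s+k-1$. The map $\mu$ factors through $\nu:S(V)\to S^m$, $\nu(q,y)=y$. By (P2), $\nu$ is loop-essential on a component, and Lemma 6 gives $s\ge d-k$.

Suppose $s=d-k$ and $k\ge2$. Then $S(V)$ is connected, so it is a closed homotopy $m$-sphere. Hence $Q$ is closed and simply connected, and $V$ has an Euler class $e$.

By the Gysin sequence, multiplication by $e$ is an isomorphism $H^{i-k}(Q;\mathbb Z)\to H^i(Q;\mathbb Z)$ for $1\le i\le d-2$. Since $\dim Q=d-k\le d-2$ and $H^{d-k}(Q;\mathbb Z)\ne0$, it follows that $k$ divides $d$ and

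$$H^*(Q;\mathbb Z)=\mathbb Z[e]/(e^{d/k}).$$

The Thom class $\tau$ satisfies $\tau^2=\tau e$. So the Thom space of $V$ has cohomology $\mathbb Z[\tau]/(\tau^{d/k+1})$, with $d/k\ge2$. Lemma 4 leaves only the listed pairs.

Conversely, each listed pair has a Hopf fibration $\pi:S^m\to Q$ with $\dim Q=d-k$, whose fibres are great $(k-1)$-spheres. Let $g(q)$ be the orthogonal projector onto the span of $\pi^{-1}(q)$. Then $v(p,\pi(p))=p$, and Corollary 1 applies.

For the remaining two claims we have $k\ge2$. Pull $V$ back to the universal cover of $Q$, where it is orientable. By (P1), $\nu$ remains loop-essential.

- If $k=d-1$, the bundle has a unit normal $b(q)$. The vectors $\nu(q,y)$ and $b(q)$ are orthogonal, so the two maps are homotopic on $S(V)$. Thus $b$ is loop-essential by (P1) and (P2), and Lemma 6 gives $s\ge d-1$.
- If $k=2$, let $J_q$ be the quarter turn in the oriented plane $V_q$. Then $\nu$ is the first column of $(y,J_qy)\in\mathrm{St}_2$. For odd $d$, Lemma 7 gives $s+1\ge2d-3$.

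The Grassmannians of Corollary 1, of dimension $k(d-k)$, attain both bounds.

**(c)** Here $Y=Q\times S^{k-1}$. Let $n:Q\to S^m$ be the direction of the first column of $g$. We claim that $n$ is loop-essential. For $k=1$ this holds because $\mu=\pm n$ on $Y_0$.

For $k\ge2$, take the base point $(q_0,e_1)$. A loop in $Q\times S^{k-1}$ is homotopic, continuously in the loop, to the concatenation of its two components. The restriction of $\mu$ to $\{q_0\}\times S^{k-1}$ is null-homotopic, since $k-1<m$. Therefore $\Omega\mu\simeq\Omega n\circ\mathrm{pr}$, where $\mathrm{pr}:\Omega Y\to\Omega Q$ is the projection. So $\mathcal K(n)\subset\mathcal K(\mu)$, which proves the claim.

Lemma 6 now gives $s\ge d-1$. Gram–Schmidt orthonormalization of $g$ lifts $n$ to a map $Q\to\mathrm{St}_k$.

If $s=d-1$, then $n$ is a homotopy equivalence. The bundle $\mathrm{St}_k\to S^m$ therefore has a section up to homotopy, and so, by homotopy lifting, a section. Lemma 3 gives $k\le\mathrm{RH}(d)$.

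Conversely, let $k\le\mathrm{RH}(d)$ and choose smooth orthonormal tangent fields $X_2,\dots,X_k$ on $Q=S^m$. Corollary 1 applies with $g(q)=[\,q\ X_2(q)\cdots X_k(q)\,]$ and $\pi(p)=p$.

Finally, for odd $d$ and $k\ge2$, Lemma 7 applied to $n$ gives $s\ge2d-3$. For $k=2$ this is attained by $Q=\mathrm{St}_2$. ∎

Theorem 3 solves Problem 1 completely for $k\le2$ and for $d\le4$. The low-dimensional values are as follows.

| $(d,k)$ | $(3,1)$ | $(3,2)$ | $(4,1)$ | $(4,2)$ | $(4,3)$ |
|---|---|---|---|---|---|
| count $d-k$ | 2 | 1 | 3 | 2 | 1 |
| $s_{\rm inp}$ | 2 | 2 | 3 | 3 | 2 |
| $s_{\rm rk}$ | 2 | 2 | 3 | 2 | 3 |
| $s_{\rm ind}$ | 2 | 3 | 3 | 3 | 3 |

*Remark 2.* It may seem impossible for a second thruster to raise the requirement, since it could be left unused. The explanation lies in mounting it. In $\mathbb R^3$, Lemma 6 shows that a tight vehicle with one nonvanishing thruster and $s=2$ has $Q=S^2$, with a pointing map of degree $\pm1$. By the hairy ball theorem, any second thruster on that vehicle is somewhere zero or parallel to the first.

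## V. SEVERAL OBSTACLES AND A CASE STUDY

### A. Combining obstacles

A conjunction of avoidance tasks for disjoint balls needs no additional steering in the cases solved above.

**Corollary 2.** Let $O\subset\mathbb R^d$ be a compact smooth domain with connected complement, and let $\rho$ be the signed distance to $O$. Then Theorem 1 holds for this $\rho$. If some component of $O$ is a ball of radius $r$, then Theorem 2 holds for all small $\epsilon$, and Theorem 3 holds as well.

*Proof.* Extend $\nabla\rho$ from a collar of $\partial O$ to a smooth vector field on the complement, with finitely many zeros. Let $B$ be a closed ball with $O$ in its interior. As the complement is connected, a diffeomorphism supported away from $O$ moves the zeros out of $B$.

Compose the field with the inverse of this diffeomorphism, and normalize it on $B\setminus O$. Then precompose with the radial retraction of $\mathbb R^d$ onto $B$ and smooth the result near $\partial B$. This gives a unit field $P(x)$ on the complement that has bounded derivative and equals $\nabla\rho$ near $\partial O$. For small $\epsilon$, the proof of Theorem 1 applies with $P(x)$ in place of $p$.

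For small $\epsilon$, the set $\{\rho>\epsilon\}$ is connected and contains the sphere at distance $2\epsilon$ from the ball. The noise can first bring $x$ to this sphere. Lemma 5 and the rest of the proof of Theorem 2 then apply unchanged, and Theorem 3 follows from Theorems 1 and 2 as before. ∎

### B. Case study

We return to Example 1, with a single ball, $r=1$ and $0<\epsilon\le1$. We show that

$$W\Bigl(\frac1{\sqrt{8\epsilon}}-1\Bigr)\le U^*(\epsilon)\le\frac{12W}{\sqrt\epsilon}. \tag{6}$$

The lower bound follows from (2) with $L=M=1$.

For the upper bound we use a saturated version of the look-ahead point of [14]. Put $\delta=\sqrt\epsilon$ and $v_1=p^{\mathsf T}n(\theta)$, and define

$$\tilde\rho=\rho-\frac\epsilon2+\frac\epsilon4\tanh\frac{v_1}{\delta},\qquad\xi=\begin{bmatrix}g^{\mathsf T}\nabla_x\tilde\rho\\ \partial_\theta\tilde\rho\end{bmatrix}.$$

Then $\tilde\rho\ge0$ implies $\rho>0$, and $\rho>\epsilon$ implies $\tilde\rho>\epsilon/4$. For $\|x\|\ge1$ we have $\|\nabla_x\tilde\rho-p\|\le\delta/4$.

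If $\|v\|\ge\delta/2$, this gives $\|\xi\|\ge\delta/4$. Otherwise $|\partial_\theta v_1|=\sqrt{1-\|v\|^2}\ge\sqrt3/2$, and

$$|\partial_\theta\tilde\rho|\ge\frac\delta4\operatorname{sech}^2\!\Bigl(\frac12\Bigr)\frac{\sqrt3}2>\frac\delta6 .$$

Hence the gradient-based law

$$(u_1,u_2)=2W\chi(4\tilde\rho/\epsilon)\,\frac{\xi}{\|\xi\|^2}$$

is bounded by $12W/\delta$ and vanishes where $\rho>\epsilon$. On $\{\tilde\rho=0\}$ it gives $\dot{\tilde\rho}\ge2W-\frac54W>0$. It is therefore $\epsilon$-safe, which proves (6).

The exponent in Theorem 2 thus cannot be improved in general. This vehicle also has a smooth static barrier controller for every fixed $\epsilon$, so its failure to be tight is not a nonexistence statement of the kind in [4], [5].

## VI. CONCLUSIONS

For continuous controllers with bounded inputs and a thin thrust band, keeping $v\neq0$ near a spherical obstacle is necessary for avoiding it. In dimension $d\ge3$, this forces the thrust map to be loop-essential, whatever the memory of the controller. The condition gives the exact steering requirement for each number of thrust inputs. For constant rank and for independent thrusters, it identifies when the basic bounds $d-k$ and $d-1$ are attained. The values of $s_{\rm rk}$ and $s_{\rm ind}$ not given by Theorem 3 remain open, as do the corresponding requirements for finite horizons and for switching controllers.

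## REFERENCES

[1] P. Varnai and D. V. Dimarogonas, "Gradient-based STL control with application to nonholonomic systems," arXiv:1909.02483, 2019.

[2] L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, "Prescribed performance control for signal temporal logic specifications," *IEEE Conf. Decision and Control*, 2017.

[3] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[4] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[5] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[6] D. H. Gottlieb, "Robots and fibre bundles," *Bull. Soc. Math. Belg.*, vol. 38, 1986; "Topology and the robot arm," *Acta Appl. Math.*, vol. 11, 1988.

[7] D. R. Baker and C. W. Wampler, "On the inverse kinematics of redundant manipulators," *Int. J. Robotics Research*, vol. 7, no. 2, 1988.

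[8] P. Pavešić, "A topologist's view of kinematic maps and manipulation complexity," arXiv:1707.03899, 2017.

[9] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.*, ser. 2, vol. 55, 1966.

[10] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[11] O. Cornea, G. Lupton, J. Oprea, and D. Tanré, *Lusternik–Schnirelmann Category*, American Mathematical Society, 2003.

[12] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, 1962.

[13] J. F. Adams, "On the non-existence of elements of Hopf invariant one," *Ann. of Math.*, vol. 72, 1960.

[14] R. Olfati-Saber, "Near-identity diffeomorphisms and exponential ε-tracking and ε-stabilization of first-order nonholonomic SE(2) vehicles," *American Control Conf.*, 2002.
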